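# Active Magnetic Bearing Control with Input Saturation and No Velocity Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a voltage-limited active magnetic bearing (AMB) can be stabilized by a memoryless, time-invariant feedback of position and flux alone. We use the single-axis switching-mode model, which includes the triple integrator as a limiting case. No real-analytic or semialgebraic feedback of this kind is even locally asymptotically stabilizing. Nevertheless, we construct a globally asymptotically stabilizing $C^\infty$ one, of arbitrarily small amplitude, for any bounded range of nonnegative bias levels. A Lipschitz variant converges locally exponentially at positive bias. A continuous variant settles within an absolute constant times the minimum time, plus an arbitrarily small offset.

## 1 Introduction

An active magnetic bearing (AMB) suspends a rotor between opposing electromagnets. Since nothing touches the rotor, its damping has to come from the controller. In the switching mode of operation, one electromagnet is driven at a time, and the bias flux is kept low to save power. The resulting model is a chain of three integrators with a nonlinear force law and a bounded input. Its states are the rotor position, the rotor velocity, and the control flux.

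Of these, the velocity is usually not measured, and there are good reasons to think that it must be reconstructed. Under a linear feedback of position and flux, the characteristic polynomial of the linearization lacks its first-degree term, so it is never Hurwitz. In physical terms, the flux lags behind the position, and a lagging restoring force feeds energy into the rotor.

In this paper, we ask whether a *nonlinear* function of the present position and flux can stabilize the AMB. Saturated state feedbacks for this model were designed by Tsiotras and Arcak [13] and by Mazenc, de Queiroz, Malisoff, and Gao [9], whose paper prompted our question. Bounded stabilization [6] and finite-time stabilization [14] of integrator chains have since been refined, again with the full state. Missing AMB states are normally supplied by observers [2, 13, 15]. Observers for linear plants can be replaced by delayed measurements [5, 11, 16], time-varying gains [10], or hybrid logic [1]. All of these output feedback methods give the controller a memory or a clock. We allow neither, and show that:

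- (i) a $C^\infty$ feedback of position and flux, with arbitrarily small amplitude, renders the AMB model globally asymptotically stable (GAS), even at zero bias;
- (ii) with a merely continuous feedback, the loss of the velocity signal costs at most an absolute constant factor in settling time, apart from an arbitrarily small offset;
- (iii) no real-analytic feedback of position and flux is locally asymptotically stabilizing, nor is any finite composition of polynomials, saturations, and relays in these two variables.

In particular, the triple integrator with its first and last states measured is a *linear* plant that has a smooth static output stabilizer but no analytic one. We know of no earlier linear example of this gap. We also show that longer integrator chains cannot be stabilized from their first and last states by any continuous static feedback.

Section 2 recalls the model and states the problem. Section 3 proves a lemma that produces a family of stabilizers. Section 4 derives (i) and (ii) from the lemma and proves the impossibility results. Section 5 evaluates the design constants in one case, and Section 6 concludes.

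## 2 AMB Model and Problem Statement

We use the single-axis model of [9, 13], which neglects coil resistance:
$$
\dot x_1=x_2,\qquad \dot x_2=f(x_3),\qquad \dot x_3=u,\qquad f(s)=\beta_0s+\beta_1s|s|. \tag{1}
$$
Here $x_1$ is the rotor position, $x_2$ its velocity, and $x_3$ the generalized control flux. The coefficient $\beta_0$ is proportional to the effective bias flux. The voltage limit takes the form $|u|\le\bar u$.

Throughout, $\beta_0,\beta_1\ge0$ are not both zero. This covers zero bias ($\beta_0=0$) and the triple integrator ($\beta_0=1$, $\beta_1=0$). The function $f$ is odd and increasing, and
$$
\theta^2f(s)\le f(\theta s)\le\theta f(s)\qquad(s\ge0,\ 0\le\theta\le1). \tag{2}
$$

We seek a feedback $u(x_1,x_3)$ with $|u|\le\bar u$ for which $x=0$ is GAS. Where solutions are not unique, stability and convergence are required of all solutions. We write $T^*(x)$ for the infimum of the times in which open-loop controls with $|u|\le\bar u$ steer $x$ to the origin.

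The letter $C$ denotes absolute constants, which may change from line to line. We write $\alpha\asymp\alpha'$ when $\alpha/C\le\alpha'\le C\alpha$.

## 3 Preliminary Result

Fix, once and for all, four $C^\infty$ functions on $\mathbb R$:

- $b$ takes values in $[0,2]$, vanishes outside $(0,1)$, and has integral $1$;
- $\chi$ takes values in $[0,1]$, equals $1$ on $[1,16]$, and vanishes outside $(1/2,32)$;
- $\zeta$ takes values in $[0,1]$, equals $1$ on $[-1/2,1/2]$, and vanishes outside $(-1,1)$;
- $\sigma$ is odd and nondecreasing, with $|\sigma|\le2$ and $\sigma(s)=s$ on $[-1,1]$.

Let $a_k>0$, $k\in\mathbb Z$, be flux levels with $a_{k+1}\ge2a_k$. Set
$$
\begin{gathered}
Y_k=16^k,\qquad F_k=f(a_k),\qquad E_k=F_kY_{k+1},\qquad \tau_k=\sqrt{Y_k/F_k},\\
\theta_k=\frac1{100}\Big(\frac{a_{k-1}}{a_k}\Big)^2,\qquad d_k=\theta_kY_k,\qquad \ell_k=\frac{a_{k-2}}{400}.
\end{gathered}\tag{3}
$$
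Then $\theta_k\le1/400$ and $E_{k+1}\ge32E_k$. Choose parameters
$$
s_k\ge2a_k,\qquad \gamma_k>0,\qquad \lambda_k\ge\frac{\sqrt{2E_{k+1}}}{d_k}\ln\frac1{\theta_k}, \tag{4}
$$
and put $\sigma_k(s)=s_k\sigma(s/s_k)$. For $y>0$ and $p\in\mathbb R$, let $w=\sum_k w_k$, where
$$
w_k(y,p)=\lambda_k\,b\Big(\frac{y-Y_k}{d_k}\Big)\sigma_k(a_k-p)-\lambda_k\,b\Big(\frac{Y_k-y}{d_k}\Big)\sigma_k(p)+\gamma_k\,\chi\Big(\frac y{Y_k}\Big)\zeta\Big(\frac p{\ell_k}\Big). \tag{5}
$$
At most two of the $w_k$ are nonzero at any point, and $|w_k|\le\omega_k:=4\lambda_ks_k+\gamma_k$. The feedback is
$$
u(x_1,x_3)=\begin{cases}-w(x_1,-x_3),&x_1>0,\\ 0,&x_1=0,\\ w(-x_1,x_3),&x_1<0.\end{cases} \tag{6}
$$

We call the parameters *regular* if, for all $k$, we have $a_{k+1}\le16a_k$, $s_k=2a_k$, $\gamma_k=\lambda_{k+1}a_k$, and $\lambda_k$ equals its lower bound in (4). In that case, (2)–(4) give
$$
F_{k+1}\asymp F_k,\quad d_k\asymp Y_k,\quad \ell_k\asymp a_k,\quad \lambda_k\asymp\frac1{\tau_k},\quad \gamma_k\asymp\omega_k\asymp\frac{a_k}{\tau_k}. \tag{7}
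$$

Finally, define the boxes
$$
B_k=\{x:\ |x_1|\le Y_{k+1},\ \tfrac12x_2^2\le E_k,\ |x_3|\le a_k\}.
$$
They are nested neighborhoods of the origin. They shrink to it as $k\to-\infty$, and their union is $\mathbb R^3$.

**Lemma 1.** *Assume that $\omega_k\to0$ as $k\to-\infty$. Then the feedback (6) is continuous, satisfies $|u|\le2\sup_k\omega_k$, and renders (1) GAS. Every solution that starts in $B_k$ remains in $B_{k+4}$. If the parameters are regular, every such solution enters $B_{k-1}$ within time $C\tau_k$.*

**Remark 2.** The flux itself records the direction of motion. In (5), $y$ is the distance from the center and $p$ is the restoring flux.

The first term acts on the *write gate* $[Y_k,Y_k+d_k]$ and drives $p$ to $a_k$. The second acts on the *erase gate* $[Y_k-d_k,Y_k]$ and drives $p$ to $0$. The third only acts on small fluxes, and removes spurious equilibria. Thus $p$ is essentially frozen on the *hold zone*
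$$
H_k=[Y_k+d_k,\ Y_{k+1}-d_{k+1}],
$$
whose length is at least $0.9Y_{k+1}$.

A rotor moving outward meets the write gate last, and crosses the next hold zone against a large force. A rotor moving inward meets the erase gate last, and coasts. This force pattern is that of Levant's twisting algorithm [7], which uses the measured sign of the velocity. Here the sign is read from the order of two marks, as in a quadrature encoder.

*Proof.* Continuity and the amplitude bound follow from $|w_k|\le\omega_k$.

Call a maximal time interval on which $x_1\ne0$, together with its endpoints, a *visit*. Every nonzero initial state begins a visit. Since the closed loop is odd, we may study each visit assuming $x_1>0$. With $y=x_1$, $p=-x_3$, and $K=x_2^2/2$, we have
$$
\ddot y=-f(p),\qquad \dot p=w(y,p),\qquad \dot K=-f(p)\dot y. \tag{8}
$$
The following properties are read off from (5), for every $j$:

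- (P1) $w\ge0$ if $p\le0$, and $w(y,0)>0$.
- (P2) $w\le0$ if $y\le Y_{j+1}$ and $p\ge a_j$.
- (P3) $w\le0$ if $Y_j+d_j\le y\le Y_{j+1}$ and $p\ge\ell_{j+1}$.
- (P4) $w\ge0$ if $y\in H_j$.

By (P1), $p$ vanishes at most once inside a visit, and it then passes from negative to positive. Hence $\dot y$ first strictly increases and then strictly decreases, where either phase may be absent. A visit therefore has at most three monotone *legs*: inward, outward, and inward.

**Step 1: The gates.** Suppose a gate of index $j$ is crossed during one leg with $K\le E_{j+1}$. Then $|\dot y|\le\sqrt{2E_{j+1}}$, so (4) shows that the time integral of the gate's coefficient $\lambda_jb(\cdot)$ is at least $\ln(1/\theta_j)$.

Suppose write gate $j$ is crossed outward in this way, with $p\ge-a_j$ on entry. The quantity $z=a_j-p\le2a_j$ satisfies $\dot z\le-\lambda_jb(\cdot)z$ whenever it is positive. Thus $z\le2\theta_ja_j$ on exit. By (P4) and (2),
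$$
p\ge0.99a_j,\qquad f(p)\ge0.98F_j\qquad\text{while this leg is in }H_j. \tag{9}
$$

Suppose instead that erase gate $j$ is crossed inward in this way, with $p\le a_j$ on entry. The same differential inequality holds for $z=p-\ell_j$. On exit, $p\le\ell_j+\theta_ja_j\le a_{j-1}/800+a_{j-1}/200$. By (P3) and (2),
$$
p\le0.01a_{j-1},\qquad f(p)\le0.01F_{j-1}\qquad\text{while this leg is in }H_{j-1}. \tag{10}
$$

**Step 2: A visit that starts in $B_k$ stays in $B_{k+1}$.** By (P1), $p\ge-a_k$ throughout. An outward leg starts with $y\le Y_{k+1}$ and $K\le E_k$. Until it leaves write gate $k+1$, it therefore has
$$
K\le E_k+F_k(Y_{k+1}+d_{k+1})\le3E_k.
$$
If it crosses that gate, then (9) applies with $j=k+1$. Since $0.98\cdot0.9\,E_{k+1}>3E_k$, it cannot cross $H_{k+1}$. Thus $y\le Y_{k+2}$ throughout the visit, and (P2) gives $p\le a_{k+1}$.

We have $K\le3E_k$ on the outward leg. On an initial inward leg, (P2) gives $p\le a_k$, so $K\le2E_k$. On an inward leg that starts from rest, $K\le F_{k+1}Y_{k+2}=E_{k+1}$. This proves the claim.

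If a visit lasts forever, then $y$ and $\dot y$ are bounded and eventually monotone. So $y\to y_\infty$ and $\dot y\to0$, and Barbalat's lemma gives $p\to0$. If $y_\infty>0$, then $\dot p\to w(y_\infty,0)>0$, which is impossible. Hence an infinite visit converges to the origin.

Call a visit a *swing* if it starts at a nonzero state with $x_1=0$. A swing begins with an outward leg, which is finite by the preceding paragraph. After the turning point, $p>0$ and $\dot y$ is negative and decreasing. Every swing therefore ends, in finite time, in the set
$$
\Sigma=\{x\ne0:\ x_1=0,\ x_2x_3\ge0\}.
$$

**Step 3: Energy balance of a swing.** Consider a swing that starts in $\Sigma$, so that $p(0)\le0$. Let $\bar y$ be its turning point, and define its *index* $j$ by $Y_j<\bar y\le Y_{j+1}$. Let $P(y)$ and $Q(y)$ be the values of $p$ on its outward and inward legs. By (8),
$$
K_{\rm end}-K_{\rm start}=\int_0^{\bar y}\big[f(Q(y))-f(P(y))\big]\,dy. \tag{11}
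$$

By (P2), $p\le a_j$ throughout. Integrating from the turning point gives $K\le E_j$ on both legs. So (10) applies to erase gate $j$, and $p\le a_{j-1}$ afterwards by (P2). Then (10) also applies to erase gate $j-1$, and $p\le a_{j-2}$ afterwards. Hence the swing ends with
$$
K\le E_j,\qquad |x_3|\le a_{j-2}. \tag{12}
$$

Now assume also that $p(0)\ge-a_{j-1}$. Then $P\ge-a_{j-1}$, and (9) applies to write gate $j-1$. By (P1), $P>0$ beyond that gate. Recalling that $E_{j-1}=F_{j-1}Y_j$, we split (11) into four parts.

1. On $[0,Y_{j-1}+d_{j-1}]$, the integrand is at most $2F_{j-1}$. This contributes at most $0.13E_{j-1}$.
2. On $H_{j-1}$, the integrand is at most $-0.97F_{j-1}$, by (9) and (10). This contributes at most $-0.87E_{j-1}$.
3. On the two gates of index $j$, the integrand is at most $F_j$. By (2) and (3), this contributes at most $2d_jF_j\le0.02E_{j-1}$.
4. On $[Y_j+d_j,\bar y]$, if it is nonempty, (P3) gives $Q\le\max\{P,\ell_{j+1}\}$. The integrand is at most $f(\ell_{j+1})\le F_{j-1}/400$. This contributes at most $0.04E_{j-1}$.

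Adding these bounds gives
$$
K_{\rm end}\le K_{\rm start}-\tfrac12E_{j-1}. \tag{13}
$$

**Step 4: Global asymptotic stability.** Define
$$
S_k=\{x\in\Sigma:\ K\le E_k,\ |x_3|\le a_{k-1}\}\subset B_k.
$$
By Step 2, a swing from $S_k$ has index $j\le k+1$. There are two cases.

1. If $j\le k-1$, the swing ends in $S_{k-1}$, by (12).
2. If $j\in\{k,k+1\}$, both (12) and (13) apply. The swing ends in $S_k$, and $K$ has dropped by at least $E_{k-1}/2$.

So swings map $S_k$ into itself, and at most $1+2E_k/E_{k-1}$ of them lead from $S_k$ to $S_{k-1}$.

Let $x(0)\in B_k\setminus\{0\}$. The first visit stays in $B_{k+1}$. Either it tends to the origin, or it is followed by a swing that stays in $B_{k+2}$ and ends in $\Sigma\cap B_{k+2}\subset S_{k+3}$. In the latter case, all later swings start in $S_{k+3}$ and stay in $B_{k+4}$. Moreover, for each $i$, all but finitely many of them start in $S_i$ and stay in $B_{i+1}$. In both cases the solution tends to the origin, in finite or infinite time, without leaving $B_{k+4}$.

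No solution leaves the origin. Indeed, suppose $x(t_1)\neq0$, and let $t_0<t_1$ be the last earlier time at which $x=0$. Applying the bound just proved at initial times decreasing to $t_0$ puts $x(t_1)$ in every $B_k$, a contradiction. This proves GAS.

**Step 5: The time estimate.** Let the parameters be regular. By Step 4 and (7), a solution from $B_k$ makes at most $C$ visits before it enters $B_{k-1}$. All of them have $y\le Y_{k+5}$. It suffices to bound the time that one leg spends, before this entry, in $(0,Y_k]$ and in each $[Y_i,Y_{i+1}]$ with $k\le i\le k+4$. We use the fact that a monotone motion over a distance $L$, with $|\ddot y|\ge F>0$, lasts at most $\sqrt{2L/F}$.

In $[Y_i,Y_{i+1}]$, the inequality $|p|\le\ell_i/2$ implies $w\ge\gamma_i-\lambda_{i+1}\ell_i\ge\gamma_i/2$. Hence the time spent there splits into at most three intervals. On one of them $|p|\le\ell_i/2$, and it lasts at most $2\ell_i/\gamma_i$. On the other two, $|\ddot y|\ge f(\ell_i/2)\asymp F_i$. By (7), the total is at most $C\tau_i\le C\tau_k$.

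In $(0,Y_k]$, the inequality $|p|\le a_{k-1}$ persists once it holds, by (P1) and (P2). Before it holds, $|\ddot y|\ge F_{k-1}$. After it holds, $K>E_{k-1}$ until the solution enters $B_{k-1}$. The time spent is therefore at most
$$
\sqrt{2Y_k/F_{k-1}}+Y_k/\sqrt{2E_{k-1}}\le C\tau_k.\qquad\blacksquare
$$

## 4 Main Results

Three choices of the flux levels in Lemma 1 give the following theorem.

**Theorem 3.** *Let $\bar u>0$. In each of the following cases, there is a feedback $u(x_1,x_3)$ with $|u|\le\bar u$ that renders (1) GAS and has the stated properties.*

*(a) Given $\beta>0$, the feedback is of class $C^\infty$ on $\mathbb R^2$, and the same feedback works for all $(\beta_0,\beta_1)\in[0,\beta]^2\setminus\{(0,0)\}$.*

*(b) Given $\beta_0>0$ and $\beta_1$, the feedback is globally Lipschitz, and the origin is locally exponentially stable.*

*(c) Given $\beta_0,\beta_1$ and $\eta>0$, the feedback is continuous, and every solution satisfies*
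$$
x(t)=0\qquad\text{for all }t\ge C\,T^*(x(0))+\eta,
$$
*where $C$ does not depend on $\beta_0,\beta_1,\bar u$, or $\eta$.*

*Proof.* (a) For $0<\varepsilon\le1/2$, take
$$
a_k=\begin{cases}\varepsilon2^{-k^2},&k\le0,\\ \varepsilon2^k,&k\ge0,\end{cases}\qquad s_k=\max\{1,2^k\},\qquad \gamma_k=\varepsilon e^{-1/\ell_k}.
$$
Let $\lambda_k$ be the lower bound in (4), computed with $\beta_0=\beta_1=\beta$. Then (4) holds for the whole family of plants.

For $k\ge1$, we have $\theta_k=1/400$ and $E_{k+1}\le C\beta\varepsilon64^k$, so $\lambda_ks_k\le C\sqrt{\beta\varepsilon}$. For $k\le0$,
$$
\theta_k=\frac{16^k}{400},\qquad d_k=\frac{256^k}{400},\qquad \lambda_k\le\sqrt{\beta\varepsilon}\;C^{1+|k|}\,2^{-k^2/2}.
$$
Thus $\omega_k\to0$ as $k\to-\infty$, and $2\sup_k\omega_k\le\bar u$ for small $\varepsilon$. Lemma 1 gives GAS.

For fixed $n$ and $k\le0$, the partial derivatives of $w_k$ of order $n$ are uniformly
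$$
O\big(\lambda_kd_k^{-n}+\gamma_k(Y_k^{-n}+\ell_k^{-n})\big).
$$
This tends to zero as $k\to-\infty$, by the formulas above and because eventually $\ell_k\le Y_k$. So every partial derivative of $u$ tends to zero as $x_1\to0$, uniformly in $x_3$. Hence $u\in C^\infty(\mathbb R^2)$.

(b) For $0<\varepsilon\le1$, take regular parameters with $a_k=\varepsilon16^k$ for $k\le0$ and $a_k=\varepsilon2^k$ for $k\ge0$. Then
$$
a_k/\tau_k\le\sqrt{\beta_0+\beta_1}\;\varepsilon^{3/2}\min\{1,16^k\}.
$$
By (7), Lemma 1 applies, and $|u|\le\bar u$ for small $\varepsilon$. Also by (7), $|\nabla w_k|\le C\tau_k^{-1}(1+a_k/Y_k)$, which is bounded in $k$. So $u$ is globally Lipschitz.

For $k\le0$, we have $\tau_k\le\tau:=(\beta_0\varepsilon)^{-1/2}$, and $B_k$ lies between two balls about the origin whose radii are fixed positive multiples of $16^k$. By Lemma 1, a solution from such a $B_k$ lies in $B_{k-n+4}$ for all $t\ge nC\tau$ and all integers $n\ge0$. This is local exponential stability.

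(c) Fix $c\in(0,1]$ and $k_0\in\mathbb Z$. Define $a_k>0$ by
$$
a_k^2f(a_k)=\varepsilon_k^2Y_k,\qquad \varepsilon_k=c\bar u\min\{1,2^{(k-k_0)/2}\}. \tag{14}
$$
Consecutive values of $\varepsilon_k^2Y_k$ have ratio $16$ or $32$, so (2) gives $2\le a_{k+1}/a_k\le4$. Also $\tau_k=a_k/\varepsilon_k$, and hence $\sqrt2\le\tau_{k+1}/\tau_k\le4$.

Take regular parameters. By (7), $\omega_k\le C\varepsilon_k$. So Lemma 1 applies, and an absolute choice of $c$ gives $|u|\le\bar u$. Every solution from $B_k$ reaches the origin within time $C\sum_{i\le k}\tau_i\le C\tau_k$.

Given $x(0)$, let $k\ge k_0$ be the least index with $T^*(x(0))<c\tau_k$. Some admissible open-loop control steers $x(0)$ to the origin within time $c\tau_k$. Integrating (1) backward from the origin along this motion gives
$$
|x_3|\le c\bar u\tau_k=a_k,\qquad |x_2|\le\tau_kF_k=\sqrt{F_kY_k},\qquad |x_1|\le\tau_k^2F_k=Y_k.
$$
So $x(0)\in B_k$. By minimality, $\tau_k\le\tau_{k_0}+4T^*(x(0))/c$. Finally, (14) shows that $\tau_{k_0}=a_{k_0}/(c\bar u)\to0$ as $k_0\to-\infty$. We choose $k_0$ so that $C\tau_{k_0}\le\eta$. $\blacksquare$

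The gates in (5) accumulate at the origin. Our next result shows that some such infinite structure is unavoidable, even with unlimited voltage and discontinuous feedback.

A *generalized feedback* $U$ assigns a nonempty compact interval to each point of $\mathbb R^2$, is locally bounded, and has closed graph. The closed loop is (1) with $\dot x_3\in U(x_1,x_3)$. Solutions of such inclusions exist locally and can be continued while they stay in a compact subset of the domain [4]. This setting covers continuous feedbacks and the Filippov regularizations of locally bounded measurable ones. The *zero set* $Z=\{0\in U\}$ is closed, and $U$ has a locally constant sign outside it.

We call a set or function *tame* if it is definable in an o-minimal expansion of the real field. Semialgebraic functions and restrictions of real-analytic functions to compact boxes are tame. So are finite compositions of these with $\exp$, $\log$, and $\arctan$ [3]. We use the monotonicity theorem [12, Ch. 3]: a tame function on $(0,r)$ is continuous and monotone on $(0,\rho]$ for some $\rho>0$.

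**Theorem 4.** *Let $U(x_1,x_3)$ be a generalized feedback such that $Z\cap[-r,r]^2$ is tame for some $r>0$. Then the origin of (1) in closed loop with $U$ is not locally asymptotically stable. In particular, no continuous feedback $u(x_1,x_3)$ that is real-analytic or semialgebraic near the origin is locally asymptotically stabilizing.*

*Proof.* Assume asymptotic stability. Since there are no other equilibria near the origin, we may shrink $r$ so that $0\notin U(y,0)$ for $0<|y|\le r$.

Suppose $U(y,0)$ were positive on $(0,r]$. For small $\delta>0$, a solution from $(\delta,\delta,\delta)$ would keep $x_3>0$ and $x_2\ge\delta$ until it left $[-r,r]^3$, contradicting stability. So $U(y,0)$ is negative on $(0,r]$. Likewise, it is positive on $[-r,0)$.

On the side $x_1\ge0$, write $y=x_1$, $p=-x_3$, and $W(y,p)=-U(y,-p)$. For $0<y\le r$, define
$$
g(y)=\min\big(\{r\}\cup\{p\in[0,r]:\ 0\in W(y,p)\}\big)>0.
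$$
The function $g$ is tame, so it is continuous and monotone on some $(0,\rho]$. After shrinking $\rho$, we are in one of two cases.

1. $g(0+)>0$ and $g>\rho$ on $(0,\rho]$. We then replace $g$ by the constant $\rho$.
2. $g(0+)=0$ and $g<r$ on $(0,\rho]$. We then put $g(y)=0$ for $y\le0$. Since $Z$ is closed, $0\in W(y,g(y))$ for $0\le y\le\rho$.

In both cases, $g$ is nondecreasing and
$$
W(y,p)\subset(0,\infty)\qquad\text{for }0<y\le\rho,\ \ 0\le p<g(y). \tag{15}
$$
We treat the side $x_1\le0$ in the same way after reflecting $x\mapsto-x$, and use one $\rho$ for both sides.

Choose $\delta>0$ so that every solution from $(0,\delta,0)$ stays in $[-\rho/2,\rho/2]^3$ and converges to the origin. We construct one of these solutions swing by swing. Suppose it has been constructed up to a time at which, after a reflection if necessary,
$$
y=0,\qquad \dot y\ge\delta,\qquad p\le0. \tag{16}
$$

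We first choose the outward leg so that $p\le g(y)$ on it. In case 1, any continuation will do. In case 2, we solve the inclusion whose right-hand side is $W(\max\{y,0\},p)$ for $p\le g(y)$ and $\{0\}$ for $p>g(y)$. This map has closed graph on $\{y<\rho\}$, because $0\in W(y,g(y))$. While $\dot y>0$, the quantity $p-g(y)$ is nonincreasing on any interval where it is positive. So it never becomes positive, and the outward leg solves the original inclusion.

Since every solution converges to the origin, this leg ends at a turning point $\bar y$. By (15), $p$ cannot return to zero from above while $y>0$. Hence $p>0$ at the turning point and on the inward leg, which we choose arbitrarily. That leg reaches $y=0$ in finite time, with $\dot y<0$ and $p\ge0$.

Define $P$ and $Q$ as in (11). We claim that $Q(y_0)\ge P(y_0)$ for $0<y_0<\bar y$. This is clear if $P(y_0)\le0$. Otherwise,
$$
0<P(y_0)\le g(y_0)\le g(y)\qquad(y_0\le y\le\bar y).
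$$
By (15), $W$ is then positive on $[y_0,\bar y]\times[0,P(y_0))$. So $p$ cannot fall below $P(y_0)$ between the two passages through $y_0$, which proves the claim.

By (11), the speed at the end of the swing is at least the speed at its start. Thus (16) holds again on the opposite side. Each swing lasts at least $\delta/f(\rho)$, so repeating the construction gives a solution on $[0,\infty)$ with $|x_2|\ge\delta$ at arbitrarily large times. This contradicts convergence. $\blacksquare$

The same energy comparison shows that Theorem 3 has no analogue for longer chains.

**Theorem 5.** *Let $n\ge4$. No generalized feedback $U$, tame or not, makes the origin locally asymptotically stable for*
$$
\dot\xi_i=\xi_{i+1}\quad(1\le i<n),\qquad \dot\xi_n\in U(\xi_1,\xi_n).
$$

*Proof.* Assume asymptotic stability. As in the preceding proof, $U(\xi_1,0)$ has the sign of $-\xi_1$ for small $\xi_1\ne0$. Follow a solution from $(0,\delta,0,\dots,0)$, with $\delta>0$ small. Consider a swing that starts with $\xi_1=0$, $\xi_2\ge\delta$, and all $\xi_i\ge0$.

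While $\xi_1>0$, the state $\xi_n$ stays negative once it is negative. If $i<n$ and $\xi_i(t)<0$, then $\xi_{i+1}$ was negative at some earlier time in the swing. By downward induction on $i$, $\xi_{i+1}$ stays negative, so $\xi_i$ decreases from time $t$ on.

Convergence forces a turning point. By then $\xi_3$ has become negative, and therefore so have $\xi_4,\dots,\xi_n$. The swing thus ends in finite time, with all $\xi_i\le0$.

Since $n>3$, the quantity $p=-\xi_3$ increases once it is positive. Hence $Q\ge P$, and (11) with $f(s)=s$ shows that the swing ends with $\xi_2\le-\delta$. The argument repeats after reflection, and the swings have durations bounded below. This contradicts convergence. $\blacksquare$

**Remark 6.** Theorem 3(b) is sharp in two respects. First, "Lipschitz" cannot be replaced by "$C^1$". Exponential stability would then require a Hurwitz linearization, whereas the characteristic polynomial is
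$$
s^3-\frac{\partial u}{\partial x_3}(0)\,s^2-\beta_0\frac{\partial u}{\partial x_1}(0).
$$
Second, $\beta_0>0$ is necessary. If $\beta_0=0$, then exponential stability and $|\dot x_2|\le\beta_1|x|^2$ would give $|x_2(0)|=O(|x(0)|^2)$, which fails for $x(0)=(0,\delta,0)$.

**Remark 7.** Neither of the two measurements in Theorem 3(a) can be dropped, even if the velocity is supplied in its place. A feedback that ignores $x_1$ and vanishes at the origin leaves a line of equilibria. A $C^1$ feedback that ignores $x_3$ gives a volume-preserving flow. So $\{x_1,x_3\}$ is the unique minimal set of states from which (1) can be stabilized by smooth static feedback.

**Remark 8.** The controller of [9] uses all three states and needs $\beta_0>0$. Theorem 3 removes both requirements and keeps the arbitrarily small amplitude. On the other hand, [9] supplies an explicit control-Lyapunov function, which we do not. Our results also assume exact measurements. The gates become arbitrarily thin near the origin, and we make no claim about sensors of finite resolution.

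## 5 Numerical Example

We evaluate the design of Theorem 3(c) for the normalized zero-bias bearing $\beta_0=0$, $\beta_1=1$, where the controller of [9] is singular. The values below come from the formulas and not from a simulation.

Put $\alpha=\sqrt{c\bar u}$. For $k>k_0$, equations (3), (4), and (14) give
$$
a_k=\alpha2^k,\quad E_k=16\alpha^264^k,\quad d_k=\frac{16^k}{400},\quad \lambda_k\approx1.08\times10^5\,\alpha2^{-k},\quad \omega_k\approx9.2\times10^5\,\alpha^2.
$$
The flux level doubles each time the displacement grows by a factor of $16$, and the voltage bound is the same at all of these scales. By Step 4 of the proof of Lemma 1, at most $129$ swings lead from $S_k$ to $S_{k-1}$, which divides the energy bound by $64$.

The size of $\omega_k/\alpha^2$ shows that our constant in Theorem 3(c) is very large. We chose the gate widths to keep the proof short and did not try to optimize them.

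## 6 Conclusion

The single-axis switching-mode AMB model can be globally stabilized, under any voltage limit and at any nonnegative bias, by a smooth memoryless function of position and flux. The controller obtains damping by using the flux to record the direction of motion. A continuous version achieves the minimum settling time up to an absolute factor and an arbitrarily small offset. No analytic or otherwise tame feedback of the same two signals is even locally asymptotically stabilizing. Among integrator chains, length three is the largest for which the first and last states suffice for continuous static stabilization.
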